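# A short proof of the exact convergence region of the GMSSOR method for augmented systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Augmented systems; GMSSOR method; Energy identity; Convergence.

**Abstract.** Consider an augmented system with a symmetric positive definite leading block and a constraint block of full column rank. We prove that, for a nonsingular symmetric preconditioner $Q$, the generalized MSSOR (GMSSOR) method converges exactly when one explicit matrix is positive definite. The proof is a single energy identity and uses no eigenvalues of the iteration matrix. For positive definite $Q$, the admissible relaxation factors form one interval, given in closed form. The convergence theorem of Sun and Wang is false as printed. We recover its valid assertions from our result and disprove the others.

## 1. Introduction

We study the augmented system

$$
\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ q\end{pmatrix}. \tag{1}
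$$

Throughout, $A\in R^{m\times m}$ is symmetric positive definite and $B\in R^{m\times n}$ has full column rank. Hence $S=B^TA^{-1}B$ is positive definite and (1) has a unique solution $(x^*,y^*)$. Such systems arise in fluid flow, least squares and constrained optimization [1].

Golub et al. [2] introduced SOR-like methods for (1), and Bai et al. [3] introduced the two-parameter GSOR method. Darvishi and Hessari [4] and Wu et al. [5] studied the symmetric variants SSOR and MSSOR. Further variants appear in [6, 7, 8, 9]. Sun and Wang [10] considered the GMSSOR method, which contains SSOR and MSSOR. Their main result, Theorem 2 of [10], lists convergence intervals in eleven subcases. Its proof derives an eigenvalue relation for the iteration matrix, applies the root criterion for real quadratics [11], and solves the resulting inequalities case by case. The analysis of GSOR in [3] also rests on an eigenvalue relation and a root criterion.

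**Theorem 2 of [10] is false as printed**, already for $m=n=1$, so it cannot be proved in that form. We prove instead a necessary and sufficient condition, which implies every valid assertion of that theorem. The proof needs no eigenvalue relation, no root criterion and no cases in the splitting parameter. Apart from one inner product, it uses only the Schur complement test for positive definiteness. We treat convergence only, not rates of convergence.

Two ideas in the proof are classical. The first is to merge adjacent half sweeps of SSOR, as is done for red-black orderings [12, 13]. Here this turns GMSSOR into GSOR, so for positive definite $Q$ the sufficiency of our condition could also be deduced from [3]. We do not use that result. The second is to characterize convergence by a decreasing quadratic form, as in the theorems of Ostrowski–Reich [14] and Stein [15]. Our form resembles the discrete energy of the leapfrog scheme. The contribution is this direct proof and the correction of [10]. We claim no priority for the region itself, equivalent descriptions of which may occur in [6, 7, 8, 9].

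Section 2 writes the method in three steps. Section 3 proves the criterion and applies it to the assertions of [10]. Section 4 gives explicit counterexamples.

## 2. Algorithm of GMSSOR method

Let $Q\in R^{n\times n}$ be symmetric and nonsingular, and let $\alpha,\omega$ be real. GMSSOR is the SSOR iteration with factor $\omega$ for the splitting

$$
\begin{pmatrix}A&B\\ -B^T&0\end{pmatrix}
=\begin{pmatrix}A&0\\0&Q\end{pmatrix}
-\begin{pmatrix}0&0\\B^T&\alpha Q\end{pmatrix}
-\begin{pmatrix}0&-B\\0&(1-\alpha)Q\end{pmatrix}
$$

and the right-hand side $(b,-q)$. In [10] one has $0\le\alpha<1$. Put

$$
\sigma=\omega(2-\omega),\qquad d=(1-\alpha\omega)\bigl[1-(1-\alpha)\omega\bigr].
$$

The method is defined when $d\ne0$, which we assume.

One iteration updates $x,y,y,x$ in this order. Call the intermediate $x$-vector $u^{(k)}$. Both updates of $y$ add a multiple of $Q^{-1}(B^Tu^{(k)}-q)$, and the two multiples sum to

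$$
\frac{\omega}{1-\alpha\omega}+\frac{\omega}{1-(1-\alpha)\omega}=\frac{\sigma}{d}.
$$

Thus the errors $x_k=x^{(k)}-x^*$, $u_k=u^{(k)}-x^*$ and $y_k=y^{(k)}-y^*$ satisfy

$$
\begin{aligned}
u_k&=(1-\omega)x_k-\omega A^{-1}By_k,\\
y_{k+1}&=y_k+(\sigma/d)\,Q^{-1}B^Tu_k,\\
x_{k+1}&=(1-\omega)u_k-\omega A^{-1}By_{k+1}.
\end{aligned} \tag{2}
$$

We say that the method *converges* if $(x_k,y_k)\to0$ for every $(x_0,y_0)$.

Each pair in the chain $(x_0,y_0),(u_0,y_0),(x_1,y_1),(u_1,y_1),\dots$ is a linear function of the preceding one, and the chain can be started at either kind of pair. So convergence is equivalent to $(u_k,y_k)\to0$ for every $(u_0,y_0)$. Eliminating $x_{k+1}$ from (2) gives

$$
u_{k+1}=(1-\sigma)u_k-\sigma A^{-1}By_{k+1}. \tag{3}
$$

## 3. Convergence analysis

We write $M\succ0$ if $M$ is symmetric positive definite.

**Theorem 1.** Let $Q$ be symmetric and nonsingular, and let $d\neq0$. The GMSSOR method converges if and only if

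$$
0<\omega<2\qquad\text{and}\qquad 2(2-\sigma)\,d\,Q-\sigma^2S\succ0. \tag{4}
$$

**Proof.** If $\sigma=0$, then $y_k$ is constant and $\omega\in\{0,2\}$, so both conditions fail. Let $\sigma\ne0$ and put

$$
\kappa=\frac{2-\sigma}{\sigma},\qquad P=\frac d\sigma\,Q,\qquad H=\begin{pmatrix}\kappa A&B\\B^T&2P\end{pmatrix}.
$$

By the Schur complement test, $H\succ0$ if and only if $\kappa>0$ and $2\kappa P-S\succ0$. This is (4), because $2-\sigma=1+(1-\omega)^2>0$. We show that convergence is equivalent to $H\succ0$.

Write $v_k=(u_k^T,y_k^T)^T$ and $w_k=u_k+u_{k+1}$. The middle line of (2) and equation (3) become

$$
P(y_{k+1}-y_k)=B^Tu_k, \tag{5}
$$

$$
\kappa A(u_{k+1}-u_k)+Aw_k=-2By_{k+1}. \tag{6}
$$

By (5),

$$
E_k:=v_k^THv_k=\kappa\,u_k^TAu_k+2\,y_k^TPy_{k+1},\qquad B^Tw_k=P(y_{k+2}-y_k).
$$

Multiplying (6) by $w_k^T$ therefore gives the energy identity

$$
E_k-E_{k+1}=w_k^TAw_k. \tag{7}
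$$

Suppose the method converges. Then (7) gives $v_0^THv_0=\sum_{k\ge0}w_k^TAw_k\ge0$ for every $v_0$. If the sum vanishes, then $u_k=(-1)^ku_0$, and $u_k\to0$ forces all $u_k=0$. Then $y_k$ is constant by (5), hence zero, and $v_0=0$. Thus $H\succ0$.

Conversely, suppose $H\succ0$. Then $E_k\ge0$, so (7) gives $w_k\to0$. Adding (6) for two consecutive indices, we get

$$
-2B(y_k+y_{k+1})=\kappa A(w_k-w_{k-1})+A(w_k+w_{k-1})\to0 .
$$

Since $B$ has full column rank, $y_k+y_{k+1}\to0$. Finally, (6) and (5) give

$$
Hv_k=\begin{pmatrix}\tfrac12(\kappa-1)Aw_{k-1}\\ P(y_k+y_{k+1})\end{pmatrix}\to0,
$$

and so $v_k\to0$. ■

**Theorem 2.** Let $Q\succ0$, let $\rho$ be the spectral radius of $Q^{-1}S$, and put $a=\alpha(1-\alpha)$. For $d\ne0$, the GMSSOR method converges if and only if

$$
0<\omega<\omega_*:=\frac{2}{1+\sqrt{\xi_*}},\qquad
\xi_*=2(\rho-a)+\sqrt{4(\rho-a)^2+(1-2\alpha)^2}. \tag{8}
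$$

Moreover, $d>0$ throughout this interval.

**Proof.** Since $Q\succ0$, condition (4) says that $0<\omega<2$ and

$$
\sigma^2\rho<2(2-\sigma)\,d. \tag{9}
$$

This inequality forces $d>0$. For $0<\omega<2$, put $\xi=(2/\omega-1)^2>0$. Then

$$
\sigma^2=\omega^4\xi,\qquad 2(2-\sigma)=\omega^2(\xi+1),\qquad 4d=\omega^2\bigl[\xi-(1-2\alpha)^2\bigr],
$$

so (9) becomes

$$
\xi^2-4(\rho-a)\xi-(1-2\alpha)^2>0.
$$

One root of this quadratic is nonpositive, and the other is $\xi_*\ge0$. Hence (9) is equivalent to $\xi>\xi_*$, that is, to $\omega<\omega_*$. ■

**Remark 1.** The eigenvalue relation of [10, Theorem 1] is not needed above, but it follows quickly. By (2) and (3),

$$
y_2-y_1=(1-\sigma)(y_1-y_0)-(\sigma^2/d)\,Q^{-1}Sy_1 .
$$

Take for $(x_0,y_0)$ an eigenvector of the iteration matrix, with eigenvalue $\lambda\notin\{1,(1-\omega)^2\}$. Then $y_0\ne0$, since otherwise (2) gives $x_1=(1-\omega)^2x_0$. Substituting $y_k=\lambda^ky_0$ yields

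$$
(1-\lambda)\bigl[\lambda-(1-\omega)^2\bigr]y_0=(\lambda\sigma^2/d)\,Q^{-1}Sy_0 .
$$

The left side is nonzero, so $y_0$ is an eigenvector of $Q^{-1}S$. Its eigenvalue $\mu$ satisfies $(1-\lambda)[\lambda-(1-\omega)^2]=\lambda\sigma^2\mu/d$. It is real and nonzero, because $Q^{-1}S$ is similar to $S^{1/2}Q^{-1}S^{1/2}$.

We now turn to the assertions of [10, Theorem 2]. Each of them requires the eigenvalues $\mu$ of $Q^{-1}S$ to be positive, which by the similarity just noted means $Q\succ0$. The hypotheses on $\mu$ apply in particular to $\mu=\rho$, and we use them only there. Put

$$
\bar\omega=\frac1{\max\{\alpha,1-\alpha\}},\qquad
\omega_1=\frac{4-\rho-\sqrt{\rho^2+8\rho-16}}4,\qquad
\theta_\pm=\sqrt{\frac{-(1+\rho)\pm\sqrt{1+4\rho}}{2-\rho}},
$$

with $\theta_+=1/\sqrt3$ at $\rho=2$. The number $\theta_-$ is used only for $\rho>2$. Table 1 lists the assertions. Case 3 refers to $0<\alpha<\frac12$, and Case 4 to $\frac12<\alpha<1$.

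**Table 1.** The intervals asserted in [10, Theorem 2].

| Case | Hypothesis | Asserted range of $\omega$ |
|---|---|---|
| 1(1) | $\alpha=0$, $0<\mu<4(\sqrt2-1)$ | $(0,1)$ |
| 1(2) | $\alpha=0$, $\mu\ge4(\sqrt2-1)$ | $(0,\omega_1]$ |
| 2(1) | $\alpha=\frac12$, $0<\mu\le\frac14$ | $(0,2)$ |
| 2(2) | $\alpha=\frac12$, $\mu=\frac12$ | $(0,1)$ |
| 2(3) | $\alpha=\frac12$, $\mu>\frac14$, $\mu\ne\frac12$ | $\bigl(0,\frac{1-\sqrt{4\rho-1}}{1-2\rho}\bigr)$ |
| 3(1), 4(1) | $\mu=2$ | $(0,1-\theta_+)$ and $(1+\theta_+,\bar\omega)$ |
| 3(2), 4(2) | $0<\mu<2$ | $(0,1-\theta_+)$ and $(1+\theta_+,\bar\omega)$ |
| 3(3), 4(3) | $\mu>2$ | $(1-\theta_\pm,1+\theta_\pm)\cap(0,\bar\omega)$, either sign |

Call an asserted interval *valid* if the method converges at each of its points. Let $\omega_0\approx0.55496$ be the root in $(0,1)$ of $f(\omega)=\omega^3-2\omega^2-\omega+1$, and put

$$
\rho_0=\frac{2+2(1-\omega_0)^2}{2-\omega_0}\approx1.6582 .
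$$

This is slightly larger than $4(\sqrt2-1)\approx1.6569$.

**Theorem 3.** Let $Q\succ0$, and assume the hypothesis of the relevant row of Table 1.

(i) The intervals of Case 2 are valid and equal $(0,\omega_*)$.

(ii) The interval $(0,1-\theta_+)$ in Cases 3(1), 3(2), 4(1) and 4(2) is valid.

(iii) The interval of Case 1(2) is valid if and only if $\rho>\rho_0$. It is empty for $\rho\ge2$.

(iv) Every other interval in Table 1 is invalid whenever it is nonempty.

**Proof.** (i) For $\alpha=\frac12$, we have $\xi_*=\max\{0,4\rho-1\}$. So $\omega_*=2$ for $\rho\le\frac14$, and $\omega_*=2/(1+\sqrt{4\rho-1})$ otherwise. The latter equals $1$ at $\rho=\frac12$, and equals $(1-\sqrt{4\rho-1})/(1-2\rho)$ for $\rho\ne\frac12$.

(ii) The number $T=\theta_+^2=\rho/(1+\rho+\sqrt{1+4\rho})$ lies in $(0,1)$ and satisfies $\rho(1-T)^2=2(1+T)T$. At $\omega=1-\theta_+$ we have $\sigma=1-T$ and $d=\theta_++a\omega^2>T$. Thus (9) holds there, and $1-\theta_+<\omega_*$.

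(iii) The number $\omega_1$ decreases continuously with $\rho$. It equals $2-\sqrt2$ at $\rho=4(\sqrt2-1)$ and $0$ at $\rho=2$. Let $\rho<2$. By Theorem 2, the interval is valid exactly when (9) holds at $\omega=\omega_1$. At this point $2(2-\sigma)=\rho(2-\omega)$ and $d=1-\omega$, so (9) reduces to $f(\omega_1)>0$. As $f$ decreases on $[0,1]$, this means $\omega_1<\omega_0$, or equivalently $\rho>\rho_0$.

(iv) The interval of Case 1(1) and the intervals $(1+\theta_+,\bar\omega)$ have right endpoint $\bar\omega<2$. At that point $d=0<\sigma^2\rho$, so (9) fails for all $\omega$ slightly below $\bar\omega$. The intervals of Cases 3(3) and 4(3) contain $\omega=1$. There (9) reads $\rho<2\alpha(1-\alpha)$, which is impossible for $\rho>2$. ■

## 4. Numerical example

**Example.** Take $m=n=1$, $A=B=1$ and $Q=1/\rho$. The only eigenvalue of $Q^{-1}S$ is $\mu=\rho$, so it does not matter how the hypotheses on $\mu$ are quantified.

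For $\rho=3$, $\alpha=\frac14$ and $\omega=1$, Case 3(3) of [10] predicts convergence. However, (2) gives $u_k=-y_k$ and

$$
y_{k+1}=y_k+16u_k=-15\,y_k .
$$

This disproves [10, Theorem 2] independently of Section 3. Table 2 gives a counterexample to each of its eight subcases with $\alpha\ne\frac12$. In every row, $\omega$ lies in an asserted interval and (9) fails.

**Table 2.** The two sides of (9), rounded to three decimals.

| Case | $\alpha$ | $\rho$ | $\omega$ | $\sigma^2\rho$ | $2(2-\sigma)d$ |
|---|---|---|---|---|---|
| 1(1) | $0$ | $1$ | $0.8$ | $0.922$ | $0.416$ |
| 1(2) | $0$ | $4(\sqrt2-1)$ | $2-\sqrt2$ | $1.137$ | $0.971$ |
| 3(1), 4(1) | $0.4$, $0.6$ | $2$ | $1.6$ | $0.819$ | $0.039$ |
| 3(2), 4(2) | $0.4$, $0.6$ | $1$ | $1.6$ | $0.410$ | $0.039$ |
| 3(3), 4(3) | $0.25$, $0.75$ | $3$ | $1$ | $3.000$ | $0.375$ |

The experiment in [10] uses $Q=\frac23S$, so $\rho=\frac32$. Formula (8) gives $\omega_*\approx0.618$ for $\alpha=\frac12$ and $\omega_*\approx0.606$ for $\alpha=\frac14$. The factors tested there, $0.1$ and $0.2$, lie in the true convergence interval.
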